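# Dynamic Regret in Non-Stationary First-Price Auctions: Exact Constants and the Effect of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Fan, Yao, Zhang and Zhou (2025) showed that a bidder in $T$ first-price auctions can achieve dynamic regret $\tilde O(\min\{\sqrt{TV},L\})$ when the opponents' highest bid has temporal variation $V$ and switches $L$ times. We strengthen this theorem in two ways.

First, we remove all logarithmic factors and find the leading constants. The minimax regret is $(1+o(1))\sqrt{TV}$ for $1\ll V\ll T$ and $(1+o(1))L$ for $1\ll L\ll T$. We also give the exact formula for bounded $V$.

Second, we let the opponents' highest bid be random with noise level $\sigma$, and charge only the drift of its law, measured in Wasserstein distance. Up to logarithmic factors, the minimax regret is then

$$1+\min\{\sqrt{TV},L\}+\sqrt{\sigma T}+\min\{\sigma T,\;T^{2/3}V^{1/3},\;\sqrt{\sigma TL}\}.$$

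The earlier theorem is the case $\sigma=0$. One polynomial-time policy attains all these bounds, including the constants, without knowing $V$, $L$ or $\sigma$.

## 1. Introduction

Display advertising is largely sold through first-price auctions. An advertiser must decide how far below its value to bid, and the answer changes with the competition. Hu et al. (2025) measure performance against a benchmark that bids optimally in every round. They show that this benchmark can be approached when the opponents' highest bids $m_1,\dots,m_T$ have small total variation or few switches.

Their characterization leaves two gaps. The upper and lower bounds differ by logarithmic factors. Also, both regularity measures count every fluctuation of $m_t$ as non-stationarity, so the guarantee is linear in $T$ even for nondegenerate i.i.d. bids. We therefore ask:

*What exactly does it cost to track the competition, and how does that cost change when the competition is noisy as well as drifting?*

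### 1.1 Our Contributions

We let $m_t$ have law $G_t$. The parameter $V$ bounds the Wasserstein variation of these laws, $L$ bounds their number of changes, and $\sigma$ bounds their spread. For $\sigma=0$, the model, the benchmark and both measures are those of Hu et al. Define

$$\psi(V)=\begin{cases}2V-V^2,&V\le 1/2,\\ V+1/4,&V\ge 1/2,\end{cases}\qquad D=\min\Big\{\sqrt{T\psi(V)},\,L\Big\},$$

$$\Psi=1+D+\sqrt{\sigma T}+\min\big\{\sigma T,\;T^{2/3}V^{1/3},\;\sqrt{\sigma TL}\big\}.$$

Note that $V\le\psi(V)\le 2V$.

- **Exact constants.** Without noise, our policy has regret at most $D+O(\sqrt{(1+D)\ln(2+D)})$ for all $V$ and $L$. The leading term is optimal, so adapting to $V$ and $L$ is free to first order.
- **All noise levels.** The minimax regret is $\tilde\Theta(\Psi)$ for all $(T,V,L,\sigma)$. Under a variation budget $V\ge1$ alone, it passes from $\sqrt{TV}$ through $\sigma T$ to $T^{2/3}V^{1/3}$ as the noise grows. The last rate needs no assumption on the shape of the laws.
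- **A necessary logarithm.** With noise, the regret can exceed $\Psi$ by a factor of order $\ln^{1/3}T$.

| Regularity | Hu et al., upper bound | Hu et al., lower bound | Minimax regret, this paper |
|---|---|---|---|
| $V$, no noise | $\tilde O(\sqrt{TV})$ | $\sqrt{TV}/16$ | $(1+o(1))\sqrt{T\psi(V)}$ for $1/T\ll V\ll T$ |
| $L$, no noise | $\tilde O(L)$ | $L/8$ | $(1+o(1))L$ for $1\ll L\ll T$ |
| Both, no noise | $\tilde O(D)$ if $V=\Omega(\ln T)$ | – | $\Theta(1+D)$ always; constant in Theorem 2 |
| Both, any noise | – | – | $\tilde\Theta(\Psi)$ |

### 1.2 Key Challenges

The reward is discontinuous in $m_t$, so a tiny Wasserstein drift can change a bid's expected reward by a constant. Drift calls for recent data, while noise calls for a long history. We split the loss into layers of different smoothness and estimate each layer from its own window. Rough layers need short windows. They can tolerate them because their variance is small at near-optimal bids.

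For the exact constants, the direction and location of the movement matter. An increase of $m_t$ can cost an auction, and that auction is worth more when $m_t$ is low. We capture this by counting level crossings, and match the bound with a random sequence built from equal-revenue distributions.

### 1.3 Paper Organization

Section 2 discusses related work and Section 3 sets up the problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 lists what remains open.

### 1.4 Notations

We assume $T\ge2$ and write $x^+=\max\{x,0\}$ and $J_*=\lceil\log_2T\rceil$. The letters $C$ and $c_0$ denote positive universal constants, which may change between occurrences. A tilde hides powers of $\ln T$. We identify a law with its distribution function. The Wasserstein distance is $W_1(G,G')=\int_0^1|G^{-1}(u)-G'^{-1}(u)|\,du$. The means of a $K$-Lipschitz function under $G$ and $G'$ differ by at most $K\,W_1(G,G')$.

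## 2. Related Work

**First-price Auctions and Pricing.** The closest work is Hu et al. (2025), summarized in the table. Han et al. (2020) use chaining and one-sided Lipschitzness to obtain $\tilde O(\sqrt T)$ static regret. Zhang et al. (2022) study bidding with a hint about $m_t$. Wang and Jiang (2026) use a Wasserstein measure for the private values of a budgeted bidder, rather than for the competition.

For noiseless pricing with binary feedback, Paes Leme et al. (2021) obtain average loss $\tilde\Theta(\sqrt\epsilon)$ under drift $\epsilon$ per round. Feng and Rezaeimoghadam (2026) obtain regret $O((\sqrt{TV}+1)\log T)$ for known $V$. Adding a safety margin to an estimate is a standard idea, used in both papers and by Zhang et al. Equal-revenue distributions are likewise standard worst cases (Bergemann and Schlag 2008). What we add to these two ideas is the matching first-order analysis.

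For i.i.d. values, Dai et al. (2026) use the fact that two close near-optimal prices enclose little probability mass. The variance bound in our Lemma 3 is a form of this observation.

**Learning in Non-stationary Environments.** Besbes et al. (2015) obtain the rate $T^{2/3}V^{1/3}$ for convex losses, where $V$ measures the variation of the expected loss in supremum norm. In an auction, that variation can be linear in $T$ while the Wasserstein variation is bounded (Example 1).

We combine policies by the Prod forecaster (Cesa-Bianchi et al. 2007), in the multiple-rate version of Gaillard et al. (2014). Our prior over restart times follows Herbster and Warmuth (1998). The switching bound in Section 4.2 is a routine use of these tools once Proposition 1 is available.

## 3. Problem Formulation and Main Results

### 3.1 Problem Formulation

An instance consists of values $v_t\in[0,1]$ and laws $G_t$ on $[0,1]$, fixed in advance. The opponents' highest bids $m_t\sim G_t$ are independent. In round $t$ the learner sees $v_t$, bids $b_t\in[0,1]$, earns $(v_t-b_t)\mathbf 1(b_t\ge m_t)$, and then sees $m_t$. Policies may randomize. The expected dynamic regret is

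$$\mathrm{DR}_T(\pi)=\sum_{t=1}^T\max_{b\in[0,1]}(v_t-b)G_t(b)-\mathbb E\sum_{t=1}^T(v_t-b_t)\mathbf 1(b_t\ge m_t).$$

For $V,L\in[0,T]$ and $\sigma\in[0,1]$, let $\mathcal I(V,L,\sigma)$ be the set of instances satisfying:

1. $\sum_{t=2}^TW_1(G_t,G_{t-1})\le V$;
2. $\sum_{t=2}^T\mathbf 1(G_t\ne G_{t-1})\le L$;
3. each $G_t$ gives mass at least $1-\sigma$ to some closed subinterval of $[0,1]$ of length at most $\sigma$.

The values are unrestricted. Condition 3 is vacuous for $\sigma=1$. For $\sigma=0$ it makes each $m_t$ deterministic, and the benchmark becomes $\sum_t(v_t-m_t)^+$. The minimax regret is

$$\mathfrak R_T(V,L,\sigma)=\inf_\pi\sup_{\mathcal I(V,L,\sigma)}\mathrm{DR}_T(\pi).$$

**Example 1.** Let $v_t\equiv1$ and $m_t=t/(2T)+\xi_t$, where the $\xi_t$ are i.i.d. uniform on $\{0,1/4\}$. Both $\mathbb E\sum_t|m_t-m_{t-1}|$ and $\sum_t\sup_b(1-b)|G_t(b)-G_{t-1}(b)|$ are of order $T$. The Wasserstein variation is at most $1/2$, and Theorem 1 gives regret $\tilde O(T^{2/3})$.

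Our policies choose a *cap* $c\ge0$ and bid $\min\{v_t,c\}$. The *loss* of a cap is

$$\ell_t(c,m)=(v_t-m)^+-(v_t-c)^+\mathbf 1(c\ge m)\in[0,1].$$

For $d\ge0$ it satisfies

$$\ell_t(c,m)\le c-m\ \text{ if }c\ge m,\qquad \ell_t(c,m)=(v_t-m)^+\ \text{ if }c<m,\qquad \ell_t(c+d,m)\le\ell_t(c,m)+d.\tag{1}$$

Let $\Lambda(\pi)$ be the expected total loss of $\pi$, and let $\ell_t^*=\min_c\mathbb E\,\ell_t(c,m_t)$. Then

$$\mathrm{DR}_T(\pi)=\Lambda(\pi)-\sum_t\ell_t^*,\qquad 0\le\ell_t^*\le2\sigma.\tag{2}$$

For the last inequality, use the right end of the interval in condition 3 as the cap.

### 3.2 The Multiple-Rate Prod Framework

Take a finite family of cap policies $\alpha$ with prior weights $p_\alpha\le1/3$ of total mass at most one. An *expert* is a pair $e=(\alpha,k)$ with $1\le k\le J_*$. It follows $\alpha$, has rate $\eta_e=2^{-k}$, and starts with weight $w_{e,1}=p_\alpha/(2k^2)$.

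In round $t$, the master follows expert $e$ with probability proportional to $\eta_ew_{e,t}$. After seeing $m_t$, it computes the experts' losses $\ell_{e,t}$ and their average $\hat\ell_t$ under these probabilities. It then sets

$$w_{e,t+1}=w_{e,t}\big(1+\eta_e(\hat\ell_t-\ell_{e,t})\big).$$

The following consequence of the analysis of Gaillard et al. (2014) is proved for completeness.

**Lemma 1.** *For every $\alpha$, with $\kappa=\ln\big((2+\Lambda(\alpha))/p_\alpha\big)$,*

$$\Lambda(\mathrm{master})\le\Lambda(\alpha)+C\big(\sqrt{\Lambda(\alpha)\kappa}+\kappa\big).$$

*Proof.* The update keeps the weights positive and preserves their sum, so $w_{e,T+1}\le1$. Use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, and $(\hat\ell_t-\ell_{e,t})^2\le\hat\ell_t+\ell_{e,t}$. This gives

$$(1-\eta_e)\sum_t\hat\ell_t\le(1+\eta_e)\sum_t\ell_{e,t}+\eta_e^{-1}\ln(1/w_{e,1}).$$

Taking expectations and using $\eta_e\le1/2$,

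$$\Lambda(\mathrm{master})\le(1+4\eta_e)\Lambda(\alpha)+2\eta_e^{-1}\ln(2k^2/p_\alpha).$$

Choose the least $k\ge1$ with $4^k\ge\Lambda(\alpha)/\kappa$. Since $\kappa\ge1$ and $\Lambda(\alpha)\le T$, we have $k\le J_*$. Moreover $\eta_e\Lambda(\alpha)\le\sqrt{\Lambda(\alpha)\kappa}$ and $k\le\eta_e^{-1}\le2+2\sqrt{\Lambda(\alpha)/\kappa}$. Hence $\ln(2k^2/p_\alpha)\le C\kappa$, and the claim follows. ∎

### 3.3 Main Results

**Theorem (informal).** *For online first-price auctions:*

- *One policy that knows only $T$ has regret $\tilde O(\Psi)$. Its regret is at most $(1+o(1))D$ when $D\to\infty$ and $\sigma T=o(D)$ (Theorem 1).*
- *For $1\ll D\ll T$, every policy has worst-case regret at least $(1-o(1))D$, except possibly when both $V=\Theta(1)$ and $L=\Theta(\sqrt T)$ (Theorem 2).*
- *For all parameters, every policy has worst-case regret $\Omega(\Psi)$ (Theorem 3).*

## 4. Dynamic Regret Upper Bounds

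Throughout this section the instance lies in $\mathcal I(V,L,\sigma)$.

### 4.1 Dynamic Regret Rates under the Temporal Variation Constraint

#### 4.1.1 Why the Restart Analysis Does Not Suffice

The following calculation is motivation only. Restarting every $n$ rounds costs about $T/\sqrt n$ in static regret when there is noise. Moving mass $\epsilon$ over a distance $\epsilon$ costs only $\epsilon^2$ in $W_1$, yet it can make one bid better than the rest by order $\epsilon$. The cost of passing from static to dynamic regret is therefore about $T\sqrt{nV/T}$.

Balancing these terms gives $T^{3/4}V^{1/4}$, which is too large. We use two other policies, one for small noise and one for large noise.

#### 4.1.2 A Markup Policy with the Optimal Constant

For $a,g\ge0$, the policy $\mathsf M(a,g)$ uses the cap $0$ in round 1. Afterwards it uses

$$c_t=m_{t-1}+a+z_t,$$

where the $z_t$ are independent and uniform on $[0,g]$.

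**Lemma 2.** *If $a\ge\sigma$, then*

$$\Lambda(\mathsf M(a,g))\le1+(a+2\sigma)T+\begin{cases}\dfrac{Tg}2+\dfrac{\psi(V)}{2g},&g>0,\\[4pt] L,&g=0.\end{cases}$$

*Proof.* By (1), $\ell_t(c,m)\le c-m+(1-c)\mathbf 1(c<m)$. Round 1 costs at most $1-m_1$, and the differences $m_{t-1}-m_t$ telescope. Thus

$$\Lambda\le1+T(a+g/2)+\sum_{t\ge2}\mathbb E\big[(1-c_t)\mathbf 1(c_t<m_t)\big].\tag{3}$$

Let $U$ be uniform on $[0,1]$ and independent of everything else, and put $q_t=G_t^{-1}(U)$. Then $\mathbb E\sum_t|q_t-q_{t-1}|\le V$.

The triples $(m_{t-1},m_t,z_t)$ and $(q_{t-1},m_t,z_t)$ have the same law. Also $q_t$ and $m_t$ are independent with law $G_t$, so condition 3 gives $\mathbb P(m_t>q_t+a)\le2\sigma$. Outside that event, $q_{t-1}+a+z_t<m_t$ implies $q_{t-1}+z_t<q_t$. The $t$-th summand in (3) is therefore at most

$$2\sigma+\mathbb E\big[(1-q_{t-1}-z_t)\,\mathbf 1(q_{t-1}+z_t<q_t)\big].\tag{4}$$

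For $g=0$ this expectation is at most $\mathbf 1(G_t\neq G_{t-1})$, which proves that case.

For $g>0$, count the upward and downward crossings of each level $y$:

$$N^+(y)=\#\{t:q_{t-1}\le y<q_t\},\qquad N^-(y)=\#\{t:q_t\le y<q_{t-1}\}.$$

Integrating over $z_t$, the expectations in (4) sum to at most

$$\frac1{2g}\,\mathbb E\int_0^12(1-y)N^+(y)\,dy.$$

Crossings alternate in direction, so $N^++N^-\ge2N^+-1$. For $\theta\in[1,2]$ it follows that

$$2(1-y)N^+\le\theta(N^++N^-)+(2-2y-\theta)^+.$$

Indeed, this is trivial if $N^+=0$. Otherwise,

$$2(1-y)N^+-\theta(2N^+-1)=2-2y-\theta+2(N^+-1)(1-y-\theta)\le2-2y-\theta.$$

Since $\int_0^1(N^++N^-)\,dy=\sum_t|q_t-q_{t-1}|$, we obtain

$$\mathbb E\int_0^12(1-y)N^+(y)\,dy\le\theta V+\frac{(2-\theta)^2}4.$$

At $\theta=\max\{1,2-2V\}$ the right side equals $\psi(V)$. ∎

#### 4.1.3 A Multi-Window Policy for Arbitrary Noise

Fix $J\in\{0,\dots,J_*\}$. Let $\epsilon=2^{-J}$ and $\Gamma=\{0,\epsilon,2\epsilon,\dots,1\}$. In round $t$, define the truncated losses and their *layers* by

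$$h_j(b,m)=\min\{\ell_t(b,m),\,2^j|m-b|\},\qquad \phi_0=h_0,\qquad\phi_j=h_j-h_{j-1}\quad(1\le j\le J).$$

These functions depend on the current value $v_t$, which we suppress in the notation.

**Algorithm $\mathsf W(J)$.** Use the cap $0$ in round 1. In round $t\ge2$:

1. Set the window lengths $n_{j,t}=\min\{2^{2J-j},\,t-1\}$ for $0\le j\le J$.
2. For each $b\in\Gamma$, compute
$$\hat H(b)=\sum_{j=0}^J\hat\mu_j(b),\qquad\hat\mu_j(b)=\frac1{n_{j,t}}\sum_{s=t-n_{j,t}}^{t-1}\phi_j(b,m_s).$$
3. Let $\hat b$ be the least minimizer of $\hat H$, and use the cap $\hat b+\epsilon$.

For the analysis, put

$$\mu_j(b)=\mathbb E\,\phi_j(b,m_t),\qquad H(b)=\sum_j\mu_j(b)=\mathbb E\,h_J(b,m_t),\qquad\Delta(b)=H(b)+\epsilon-\ell_t^*.$$

The next lemma bounds the mean of each layer, and hence its variance, in terms of the suboptimality $\Delta(b)$.

**Lemma 3.** *For $b\in\Gamma$ and $0\le j\le J$:*

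*(a) $\phi_j(b,\cdot)$ takes values in $[0,1]$ and is $2^{j+1}$-Lipschitz;*

*(b) $0\le\mathbb E\,\ell_t(b+\epsilon,m_t)-\ell_t^*\le\Delta(b)$, and $\min_\Gamma\Delta\le2\epsilon$;*

*(c) $\mu_j(b)\le a_j+\Delta(b)$, where $a_j=\min\{2^{1-j},2\sigma\}$.*

*Proof.* On each side of $m=b$, the loss is 1-Lipschitz in $m$. The truncation makes $h_j$ continuous at $m=b$, so $h_j$ is $2^j$-Lipschitz. Also $0\le h_0\le\dots\le h_J\le\ell_t\le1$. This proves (a).

By (1), $h_j(b,m)=\ell_t(b,m)$ unless $m\in(b,b+2^{-j}]$. Hence, for every $d\ge\epsilon$,

$$\ell_t(b+d,m)\le d+h_J(b,m)\,\mathbf 1\big(m\notin(b,b+d]\big).\tag{5}$$

For $m\in(b,b+d]$ this is the first property in (1), and for other $m$ it is the third.

Taking $d=\epsilon$ gives the first part of (b). For the second part, round an optimal cap in $[0,1]$ up to $b^\circ\in\Gamma$. Then $H(b^\circ)\le\mathbb E\,\ell_t(b^\circ,m_t)\le\ell_t^*+\epsilon$.

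For (c), we have $\mu_j(b)\le H(b)\le2\sigma+\Delta(b)$ by (2). The bound with $2^{1-j}$ is trivial for $j=0$. For $j\ge1$, put $d=2^{1-j}$. The layer $\phi_j(b,\cdot)$ vanishes outside $(b,b+d]$ and is at most $h_J(b,\cdot)$. Taking expectations in (5) therefore gives $\ell_t^*\le d+H(b)-\mu_j(b)$, as required. ∎

**Proposition 1.** *Run $\mathsf W(J)$ afresh on $n\le T$ consecutive rounds whose laws have total Wasserstein variation $V'$. Its regret on these rounds is at most*

$$C\big(\epsilon n\ln^2T+\epsilon^{-2}V'\ln T+\sqrt{\sigma n}\,\ln^{3/2}T+\ln^4T\big).$$

*Proof.* Number the rounds $1,\dots,n$ and fix $t\ge2$.

*Drift.* Let $\bar\mu_j(b)=\mathbb E\hat\mu_j(b)$. By Lemma 3(a),

$$|\bar\mu_j(b)-\mu_j(b)|\le\beta_{j,t}:=2^{j+1}\sum_{s=t-n_{j,t}+1}^tW_1(G_s,G_{s-1}).$$

Each increment occurs for at most $2^{2J-j}$ values of $t$. Hence

$$\sum_t\beta_{j,t}\le2V'/\epsilon^2.\tag{6}$$

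*Noise.* Let $\iota=\ln(2T|\Gamma|(J+1))=O(\ln T)$. The summands of $\hat\mu_j(b)$ are independent and lie in $[0,1]$, so their variances are at most their means. By Bernstein's inequality and a union bound, with probability at least $1-1/T$,

$$|\hat\mu_j(b)-\bar\mu_j(b)|\le\sqrt{\frac{2\bar\mu_j(b)\iota}{n_{j,t}}}+\frac\iota{n_{j,t}}\qquad\text{for all }b\in\Gamma\text{ and }0\le j\le J.$$

Work on this event. Lemma 3(c) gives $\bar\mu_j(b)\le a_j+\Delta(b)+\beta_{j,t}$. By the AM–GM inequality,

$$\sqrt{\frac{2\bar\mu_j(b)\iota}{n_{j,t}}}\le\sqrt{\frac{2a_j\iota}{n_{j,t}}}+\frac{\Delta(b)+\beta_{j,t}}{2(J+1)}+\frac{(J+1)\iota}{n_{j,t}}.$$

Adding the drift and summing over $j$ gives

$$|\hat H(b)-H(b)|\le\frac{\Delta(b)}2+e_t,\qquad e_t:=\sum_{j=0}^J\left(\sqrt{\frac{2a_j\iota}{n_{j,t}}}+\frac{(J+2)\iota}{n_{j,t}}+2\beta_{j,t}\right).$$

*The chosen cap.* Let $b^\circ$ minimize $\Delta$ on $\Gamma$. Since $\hat H(\hat b)\le\hat H(b^\circ)$,

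$$\Delta(\hat b)-\Delta(b^\circ)\le\tfrac12\Delta(\hat b)+\tfrac12\Delta(b^\circ)+2e_t.$$

Thus $\Delta(\hat b)\le3\Delta(b^\circ)+4e_t\le6\epsilon+4e_t$. The cap is independent of $m_t$, so by Lemma 3(b) the expected regret in round $t$ is at most $6\epsilon+4e_t+1/T$.

*Summation.* If $n_{j,t}=2^{2J-j}$, then $2a_j/n_{j,t}\le4\epsilon^2$. Otherwise $2a_j/n_{j,t}\le4\sigma/(t-1)$. Also $\sum_j2^{j-2J}\le2\epsilon$. Therefore

$$e_t\le2(J+1)\sqrt\iota\left(\epsilon+\sqrt{\frac\sigma{t-1}}\right)+(J+2)\iota\left(2\epsilon+\frac{J+1}{t-1}\right)+2\sum_j\beta_{j,t}.$$

Sum over $t$, apply (6), and add one for the first round. ∎

Choose $J=\lceil\log_2(1/\epsilon_0)\rceil$, where $\epsilon_0=\max\{(V/T)^{1/3},1/T\}$. Proposition 1 with $n=T$ gives

$$\mathrm{DR}_T(\mathsf W(J))=\tilde O\big(T^{2/3}V^{1/3}+\sqrt{\sigma T}+1\big).\tag{7}$$

### 4.2 Dynamic Regret Rates under the Switching Number Constraint

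For $R\subseteq\{2,\dots,T\}$, let $\mathsf S(R)$ run $\mathsf W(J_*)$ and restart it at every time in $R$. Let $R^*=\{t:G_t\ne G_{t-1}\}$.

The set $R^*$ cuts the horizon into at most $L+1$ segments. Each has zero variation and satisfies $\epsilon n\le1$. Proposition 1 and the Cauchy–Schwarz inequality give

$$\mathrm{DR}_T(\mathsf S(R^*))=\tilde O\big(\sqrt{\sigma T(L+1)}+L+1\big).\tag{8}$$

### 4.3 Best-of-Both-Worlds Dynamic Regret

Let $\pi^*$ be the master of Section 3.2 with the following base policies. Each row has total prior mass at most $1/3$.

| Base policy | Range | Prior weight |
|---|---|---|
| $\mathsf M(i/T,j/T)$ | integers $0\le i,j\le T$ | $1/\big(9(1+i)^2(1+j)^2\big)$ |
| $\mathsf W(J)$ | $0\le J\le J_*$ | $1/\big(3(J_*+1)\big)$ |
| $\mathsf S(R)$ | $R\subseteq\{2,\dots,T\}$ | $T^{-\lvert R\rvert}/9$ |

The last family need not be enumerated. Up to normalization, its prior restarts independently in each round with probability $1/(T+1)$. The cap of $\mathsf S(R)$ depends on $R$ only through the latest restart. It therefore suffices to store one total weight for each latest restart time and each rate. Thus $\pi^*$ uses polynomially many arithmetic operations.

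**Theorem 1.** *For all $V,L,\sigma$ and every instance in $\mathcal I(V,L,\sigma)$, the policy $\pi^*$ satisfies*

$$\mathrm{DR}_T(\pi^*)\le D+C\Big(\sigma T+\sqrt{(1+D)\ln(2+D)}\Big)\tag{9}$$

*and $\mathrm{DR}_T(\pi^*)=\tilde O(\Psi)$.*

*Proof.* Take $i=\lceil\sigma T\rceil$. If $0<D<L$, take $j=\lceil D\rceil$. Then $g=j/T$ satisfies

$$\frac{Tg}2+\frac{\psi(V)}{2g}=\frac j2+\frac{D^2}{2j}\le D+\frac12.$$

Otherwise the instance has at most $D$ switches, and we take $j=0$. In both cases Lemma 2 gives

$$\Lambda(\mathsf M(i/T,j/T))\le B:=D+3\sigma T+3.$$

For this policy $\kappa\le C\ln(2+B)$. Lemma 1 and (2) yield

$$\mathrm{DR}_T(\pi^*)\le B+C\sqrt{B\ln(2+B)}.$$

If $\sigma T\le1+D$, then $B\le7(1+D)$. Otherwise $\sqrt{B\ln(2+B)}\le B\le7\sigma T$. This proves (9).

For any base policy $\alpha$, (2) gives $\Lambda(\alpha)\le\mathrm{DR}_T(\alpha)+2\sigma T$. Lemma 1 then implies

$$\mathrm{DR}_T(\pi^*)\le2\,\mathrm{DR}_T(\alpha)+C\big(\sqrt{\sigma T\kappa}+\kappa\big).$$

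Here $\kappa=O(\ln T)$ for $\mathsf W(J)$, and $\kappa=O((L+1)\ln T)$ for $\mathsf S(R^*)$. So $\pi^*$ also satisfies the bounds (7) and (8).

Finally, consider the minimum in the definition of $\Psi$. If it equals $\sigma T$, use (9). If it equals $T^{2/3}V^{1/3}$, use (7). Otherwise it equals $\sqrt{\sigma TL}<\sigma T$. Then $L\le\sqrt{\sigma TL}$, and (8) gives the result. ∎

## 5. Dynamic Regret Lower Bounds

All constructions use $v_t\equiv1$. We draw an instance at random and bound the average regret of an arbitrary policy, which may know $V$, $L$ and $\sigma$.

### 5.1 The Exact Leading Constant

**Theorem 2.** *Consider a sequence of parameters with $D\to\infty$, $D/T\to0$ and $\sigma T/D\to0$. Suppose that (a) $V\to\infty$, or (b) $L/D\to\infty$, or (c) $D/\sqrt T\to0$. Then*

$$\mathfrak R_T(V,L,\sigma)=(1+o(1))D.$$

A variation constraint alone corresponds to $L=T$ and is covered by (b). A switching constraint alone corresponds to $V=T$ and is covered by (a). Up to passing to subsequences, the three conditions omit only the case where both $V=\Theta(1)$ and $L=\Theta(\sqrt T)$.

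*Proof.* The upper bound is (9). For the lower bound we use noiseless instances. By passing to subsequences, assume that either $V\to\infty$ or $V$ is bounded. Fix $\gamma\in(0,1)$ and put $g=(1-\gamma)D/T$. Then $g\to0$ and $gT\to\infty$. We describe the sequence through the surplus $x_t=1-m_t$.

*Step 1: one round.* For $y\in[1/2,1]$, let $Q_y$ be the law on $[y-g,y]$ with

$$\mathbb P(X\ge p)=\frac{y-g}p,\qquad y-g\le p\le y.$$

It satisfies

$$\mathbb P(X<y)=\frac gy\le2g,\qquad\mathbb E[y^2-X^2]=\int_{y-g}^y2p\,\mathbb P(X<p)\,dp=g^2.\tag{10}$$

The bid $1-p$ earns $p\,\mathbb P(X\ge p)\le y-g$ on average. The benchmark knows $X$ and earns $\mathbb EX\ge y-2g^2$. So every bid has expected regret at least $g-2g^2$.

*Step 2: the sequence.* The sequence consists of *sweeps*, each with a prescribed depth. Start with $y_1=1$ and draw $x_t\sim Q_{y_t}$. If the current depth is $a$ and $x_t<1-a+g$, end the sweep and set $y_{t+1}=1$. Otherwise set $y_{t+1}=x_t$. Thus $y_t\ge x_t\ge1-a$ throughout the sweep.

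The depths are as follows.

- If $V\to\infty$, every sweep has depth $\sqrt g$.
- If $V$ is bounded, the first $k=\lfloor(V-1/2)^+/(2\sqrt g)\rfloor$ sweeps have depth $\sqrt g$, and the rest have depth $1/2$.

Let $Y=\sum_{t\le T}(y_t^2-x_t^2)$ and $N=\#\{t\le T:x_t<y_t\}$. Each summand of $Y$ lies in $[0,2g]$. By (10), $Y-g^2T$ and $N-\sum_tg/y_t$ are sums of martingale differences, with variances at most $2g^3T$ and $2gT$. Since $gT\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$,

$$Y\le(1-\gamma)\frac{D^2}T\le(1-\gamma)\psi(V),\qquad N\le(1+o(1))\frac{gT}{\min_ty_t}.\tag{11}$$

We now show that (11) eventually implies both budget constraints.

*Step 3: variation.* Suppose $V\to\infty$. The sequence $y_1,x_1,y_2,x_2,\dots$ starts at 1, so its total ascent is at most its total descent. The variation of $(m_t)$ is therefore at most

$$2\sum_t(y_t-x_t)\le\frac Y{1-\sqrt g}\le\frac{(1-\gamma)(V+1/4)}{1-\sqrt g}\le V.$$

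Suppose instead that $V$ is bounded. Completing $k+1$ sweeps would require

$$Y\ge k\big(1-(1-\sqrt g+g)^2\big)+1-(1/2+g)^2=\psi\big(\max\{V,1/2\}\big)-o(1).$$

This contradicts (11), so at most $k$ sweeps are completed. If $V>1/2$, the variation is at most $2k\sqrt g+1/2\le V$. If $V\le1/2$, then $k=0$ and $(x_t)$ is nonincreasing. In that case $\psi(1-x_T)=1-x_T^2=Y\le\psi(V)$, so the variation is at most $1-x_T\le V$.

*Step 4: switches.* Each completed sweep contains more than $g^{-1/2}-1$ rounds with $x_t<y_t$. So the number of switches, including resets, is at most $(1+o(1))N$. Under (b), this is eventually at most $3gT\le L$.

If $V\to\infty$, then $y_t\ge1-\sqrt g$. Under (c), $1-y_t^2\le Y=o(1)$. In both cases $\min_ty_t\to1$, and the number of switches is at most $(1+o(1))(1-\gamma)D\le L$.

*Step 5: enforcing the budgets.* Let $\tau\ge2$ be the first time at which $(m_1,\dots,m_\tau)$ violates a budget, with $\tau=T+1$ if there is none. The frozen sequence $\tilde m_t=m_{\min\{t,\tau-1\}}$ is always feasible.

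Regret in each round lies in $[0,1]$. Hence the regret on $\tilde m$ is at least the regret on $m$ through round $\min\{\tau,T\}$, minus one. The event $\{\tau\ge t\}$ is determined before round $t$. By Step 1, the average regret on $\tilde m$ is at least

$$(g-2g^2)\,T\,\mathbb P(\tau>T)-1=(1-\gamma-o(1))D.$$

Since $\gamma$ is arbitrary, the theorem follows. ∎

### 5.2 Minimax Lower Bound for Every Noise Level

**Theorem 3.** *For all $V,L\in[0,T]$ and $\sigma\in[0,1]$, we have $\mathfrak R_T(V,L,\sigma)\ge c_0\Psi$.*

*Proof.* It suffices to treat the terms of $\Psi$ separately.

*The constant term.* Let the sequence be identically $0$ or identically $1/2$, with equal probability. In round 1 the benchmark earns $3/4$ on average, and any bid earns at most $1/2$.

*The term $D$.* We adapt the construction of Hu et al. (2025) so that it meets both budgets. Assume $D>0$ and let $n=2\lceil T/D\rceil\le4T/D$. In each of $\lfloor T/n\rfloor\ge D/4-1$ batches of length $n$, set $m_t=1/n$ in one independently and uniformly chosen round. Set $m_t=0$ in all other rounds. There are at most $2T/n\le L$ switches, and the variation is at most $2T/n^2\le D^2/(2T)\le V$.

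Condition on the earlier batches and on the policy's randomness. Consider the $n$ bids the policy would submit in the batch while seeing only zeros.

- Suppose at least $n/4$ of them are below $1/n$. With probability at least $1/4$, the chosen round is one of these, and it costs $1-1/n\ge1/2$.
- Otherwise, at least $n/4$ of the first $n/2$ bids are at least $1/n$. With probability $1/2$ the chosen round is in the second half, and these bids cost at least $1/4$ in total.

Each batch therefore costs at least $1/8$ on average.

*The noise terms.* Assume $\sigma>0$, and let $d=\sigma/2$ and $0<\epsilon\le\sigma/8$. Let $G^\pm$ be the law on $\{0,d\}$ that gives mass $d\pm\epsilon$ to $d$. Under $G^+$, every bid below $d$ has regret at least $\epsilon$. Under $G^-$, the same holds for every bid of at least $d$. Moreover,

$$W_1(G^+,G^-)=2\epsilon d,\qquad\mathrm{KL}(G^+\|G^-)\le\frac{4\epsilon^2}{(d-\epsilon)(1-d+\epsilon)}\le\frac{16\epsilon^2}d.$$

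Use batches of length $n=\lceil d/(32\epsilon^2)\rceil$, the last possibly shorter, and draw an independent fair sign for each. In any round, the learner has at most $n-1$ samples from the current batch. Their divergence is at most $1/2$. By Pinsker's inequality, the bid is on the wrong side of $d$ with probability at least $1/4$. The average regret is thus at least $\epsilon T/4$.

There are fewer than $T/n\le64T\epsilon^2/\sigma$ switches, and the variation is at most $64T\epsilon^3$. Hence each of the choices

$$\epsilon=\tfrac18\min\Big\{\sigma,\,(V/T)^{1/3},\,\sqrt{\sigma L/T}\Big\},\qquad\epsilon=\tfrac18\min\Big\{\sigma,\sqrt{\sigma/T}\Big\}$$

is feasible whenever it is positive. The first gives the last term of $\Psi$. The second produces no switches. It gives the term $\sqrt{\sigma T}$ when $\sigma T\ge1$, and the constant term covers $\sigma T<1$. ∎

The last result shows that $\tilde O(\Psi)$ cannot be replaced by $O(\Psi)$ in Theorem 1.

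**Proposition 2.** *If $V>0$ and $T/V$ exceeds a universal constant, then*

$$\mathfrak R_T(V,T,1)\ge c_0\,T^{2/3}\big(V\ln(T/V)\big)^{1/3}.$$

*Proof.* Let $K$ be the least positive integer with $K^3\ln K\ge T/V$. We may assume $K\ge16$. Put $d=1/(2K)$, and define $G$ on $\{0,d,\dots,Kd\}$ by $G(kd)=1/(2(1-kd))$. Every atom has mass at least $d/2$.

For $0\le k<K$, obtain $G^{(k)}$ from $G$ by moving mass $d/4$ from $(k+1)d$ to $kd$. Under $G^{(k)}$, the bid $kd$ earns at least $1/2+d/8$, and every bid outside $[kd,(k+1)d)$ earns at most $1/2$. Also

$$\mathrm{KL}(G^{(k)}\|G)\le\chi^2(G^{(k)}\|G)\le d/4,\qquad W_1(G^{(k)},G^{(k')})\le d^2/2.$$

Draw an independent uniform $k$ for each batch of $\lceil(\ln K)/d\rceil$ rounds. The variation is at most $Td^3/(2\ln K)\le V$. In every round, the mutual information between the current $k$ and the past is at most $(\ln K)/4$. By Fano's inequality, the bid misses $[kd,(k+1)d)$ with probability at least $1/2$. The average regret is at least $dT/16=T/(32K)$, which has the stated order. ∎

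## 6. Conclusion

Under either regularity constraint of Hu et al. (2025), a random markup on the last observed competing bid is optimal to first order. Their rate is the noiseless case of a rate that holds at every noise level, and one policy attains it throughout.

We have not determined the exact power of the logarithm for large noise. The leading constant also remains open when $D=\Theta(T)$, and when both $V=\Theta(1)$ and $L=\Theta(\sqrt T)$. All our upper bounds use full-information feedback.
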